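# Can a Program Run Backwards? – On Reversing Causal Paths in Structures of Probabilistic Logic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Pearl identifier of Rückschloß and Weitkämper separates structures of acyclic probabilistic logic programs whose ground graphs are not Markov equivalent. We study how much more can be said about the direction of the edges. Suppose that a structure has faithful distributions, and that a second structure with $k$ random clauses faithfully reproduces all of them while reversing a directed path of length $\ell$. If the ground graph is triangle-free, then $k\ge \ell+1$, and this is sharp. If the first structure has no negated causes and gives every ground variable a clause without causes, then $\ell$ is bounded independently of the database, whatever the graph. No such bound holds in general. We construct two structures with two random clauses each that always induce the same distribution, are faithful for almost all parameters, and reverse arbitrarily long paths.

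**Keywords:** Probabilistic Logic Programming; Faithful Indistinguishability; Markov Equivalence; Causal Direction; Lower Bounds

## 1 Introduction

A probabilistic logic program fitted to observations may give wrong answers about interventions if a program with another causal order fits equally well. Rückschloß and Weitkämper [RW] study this issue for program structures, that is, programs whose probabilities are left open. They attach to each structure a Datalog program, its Pearl identifier, which lists the adjacencies and unshielded colliders of its ground graphs. They prove that faithfully indistinguishable structures have equivalent identifiers, and they name the converse as a goal.

**Example 1** *We adapt the running example of [RW]. Assume that the relation $parent/2$ is acyclic and that nobody has two recorded parents or two recorded children. The database then consists of disjoint **lineages**. Wealth arises spontaneously or is inherited:*

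```
wealth(X) : _ .
wealth(Y) : _ :- wealth(X), parent(X,Y).
```

*The ground graph is a union of directed paths. Reversing them creates no unshielded collider. Hence, the Pearl identifier cannot reject a structure in which wealth passes from each child to its parent instead.*

The converse proposed in [RW] can already fail because one structure ties two parameters that the other keeps apart, but this says nothing about causal order. We ask whether *any* structure that runs backwards can reproduce the given distributions. This competitor may use negation, further clauses and an arbitrary Datalog part.

For Example 1 the answer is no. We show that long paths cannot be reversed in triangle-free ground graphs, nor for structures without negated causes in which every ground variable can become true spontaneously. In these two classes the criterion of [RW] can therefore be strengthened. We then construct an example showing that this improvement does not extend to all structures.

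The idea behind the lower bounds is that a program with $k$ clauses builds the probability that a variable stays false from only $k$ numbers, using multiplication alone. We find many such probabilities in the backward direction and show that they generate a multiplicative group of large rank.

The closest later work is by Wurm, Rückschloß and Weitkämper [WRW26], who orient further edges by prescribing sets of edges that must point the same way. Such constraints survive the reversal of all edges, so they leave Example 1 undecided. In Gaussian models, equal parameters can identify the graph when competitors obey constraints of the same kind [PB14, BKMS24]. The general idea that backward conditionals are more complicated than causal ones appears in [JS10, JSS09]. Here we measure complexity by the number of clauses and show that, for this measure, the asymmetry can disappear in the presence of negation.

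## 2 Preliminaries

We work in the setting of [RW], with finite databases and nonempty sorts. Repeated variables abbreviate equality conditions.

**Definition 1 (Program Structure)** *A **random clause** has the form $R:\_\leftarrow R_1,\dots,R_m,L_1,\dots,L_n$. Its **effect** $R$ is a random atom, its **causes** $R_i$ are random literals, and its **condition** consists of the logical literals $L_i$. A **program structure** $\mathbf P$ consists of finitely many random clauses, a stratified Datalog program, called its internal part, and integrity constraints. An **external database** $\mathcal E$ is an input to the internal part for which the constraints hold. A **choice of parameters** $\pi$ assigns a probability to each random clause.*

**Definition 2 (Grounding)** *A **ground clause** is a random clause together with an interpretation of its variables in $\mathcal E$ that satisfies its condition. The nodes of the **ground graph** are the ground random atoms, also called **ground variables**. It has an edge $u\to v$ if $u$ or $\neg u$ is a cause of a ground clause with effect $v$.*

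All ground graphs are assumed to be acyclic. Each ground clause whose causes hold makes its effect true with the assigned probability, independently of the others. We write $1$ for true and $0$ for false. The induced distribution is then the Bayesian network with

$$\Pr(v=0\mid \text{parents of }v)=\prod_{RC}(1-\pi(RC))^{N_{v,RC}},\tag{1}$$

where $N_{v,RC}$ counts the ground clauses of $RC$ with effect $v$ whose causes hold.

**Definition 3** *A structure is **negation-free** if all its causes are positive literals. Conditions and the internal part may still use negation. It is **leaky** on $\mathcal E$ if every ground variable is the effect of a ground clause without causes.*

**Example 2** *The structure in Example 1 is negation-free and leaky.*

A choice of parameters is **faithful** if the conditional independencies of the induced distribution are exactly the d-separations of the ground graph. Two directed acyclic graphs are **Markov equivalent** if they have the same d-separations. An **unshielded collider** is a subgraph $u\to v\leftarrow u'$ with $u,u'$ non-adjacent. A **clique** is a set of pairwise adjacent nodes.

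We use two published facts. The second follows because the essential graph is a chain graph [AMP97, Theorem 4.1].

**Proposition 1 ([VP90], [AMP97])** *Two directed acyclic graphs are Markov equivalent if and only if they have the same adjacencies and unshielded colliders. In that case the nodes can be partitioned into **chain components** such that edges between different components have the same direction in both graphs and, in both graphs, no directed path leaves a component and returns to it and no component contains an unshielded collider.*

## 3 Main Results

We isolate what faithful indistinguishability requires on a single database.

**Definition 4 (Imitation)** *A structure $\mathbf P_2$ **imitates** a structure $\mathbf P_1$ on a common external database $\mathcal E$ if $\mathbf P_1$ has a faithful choice of parameters and, for each such choice, $\mathbf P_2$ has a faithful choice inducing the same distribution.*

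Under the standing assumptions of [RW], faithful indistinguishability [RW, Definition 7] is imitation on every external database. Imitation makes the ground graphs Markov equivalent, and this is the information that the Pearl identifier records.

**Assumption 1** *In Theorems 1–3, $\mathbf P_2$ imitates $\mathbf P_1$ on $\mathcal E$. We write $G_1,G_2$ for the ground graphs and $k$ for the number of random clauses of $\mathbf P_2$.*

**Definition 5 (Reversed Path)** *A **reversed path** of length $\ell\ge1$ is a path $v_0\to\dots\to v_\ell$ of $G_1$ such that $v_\ell\to\dots\to v_0$ is a path of $G_2$.*

**Problem 1** *Is the length of reversed paths bounded by a number that depends only on the two structures, and not on the database?*

Markov equivalence alone gives no bound, as Example 1 shows. Our first result holds for arbitrary clauses.

**Theorem 1 (Triangle-Free Ground Graphs)** *Under Assumption 1, suppose that $G_1$ has no clique of three nodes. If there is a reversed path of length $\ell$, then $k\ge\ell+1$. Equality is attained for every $\ell\ge 1$.*

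The next result permits arbitrary cliques and concerns the reversal of all arrows.

**Theorem 2 (Complete Reversal)** *Under Assumption 1, suppose that $\mathbf P_1$ is negation-free and that $G_2$ reverses every edge of a connected component of $G_1$ with $n\ge2$ nodes. Then $k\ge n+1$. Equality is attained for every $n\ge2$.*

**Example 3** *Running Example 1 backwards on a lineage of $n\ge2$ individuals takes at least $n+1$ random clauses. The same holds if wealth passes along the ancestor relation, as in [RW]. Faithful choices exist in both cases (Remark 1 in the appendix). So no single structure reverses these examples on all lineages.*

Our most general bound needs no assumption on the graph, and the competitor may reverse any part of it.

**Theorem 3 (Bounded Reversal without Negation)** *There is an absolute constant $C$ with the following property. Under Assumption 1, let $\mathbf P_1$ be negation-free and leaky on $\mathcal E$, with at most $d$ causes in each random clause. Let $\omega$ be the size of a largest clique of $G_1$. Then every reversed path has length*

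$$\ell\le (k+1)^{C^{h}},\qquad\text{where } h=\min\{\omega,\ d(k+1)^C\}.$$

*In particular, $\ell$ is bounded in terms of $k$ and $d$ alone, and polynomially in $k$ for fixed $\omega$.*

The edges of a ground graph are defined by the conditions of the random clauses. For fixed $\ell$, the existence of a reversed path of length $\ell$ is therefore a stratified Datalog query. This gives a test to add to the Pearl identifier.

**Corollary 1** *Suppose that, on every external database, $\mathbf P_1$ has a faithful choice and either has a triangle-free ground graph or is negation-free and leaky. From $\mathbf P_1$ and any $\mathbf P_2$ one can compute a number $\ell$ such that a reversed path of length $\ell$ on a single database refutes faithful indistinguishability.* □

It remains to show that this improvement has a limit.

**Example 4** *We keep the lineages of Example 1 and add two constants `on` and `off`, which constraints exclude from the parent relation. The structure $\mathbf Q_1$ is given by*

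```
%random part
w(A,B) : _ .
w(A,B) : _ :- w(on,on), \+w(off,off), w(C,D), \+w(E,F),
              wire(A,B,C,D,E,F).
%internal part
step(X,Y,X,Y) :- parent(X,Y).
entered(Y) :- step(X,Y,A,B).
wire(X,X, on,on, off,off) :- step(X,Y,A,B), \+entered(X).
wire(A,B, on,on, off,off) :- step(X,Y,A,B).
wire(A,B, X,X,   off,off) :- step(X,Y,A,B).
wire(Y,Y, A,B,   off,off) :- step(X,Y,A,B).
wire(Y,Y, on,on, X,X)     :- step(X,Y,A,B).
```

*The structure $\mathbf Q_2$ has `step(Y,X,X,Y) :- parent(X,Y).` as its first internal clause and is otherwise identical.*

*For a lineage $p_0,\dots,p_n$ with $n\ge1$, write $y_i=w(p_i,p_i)$ and $z_i=w(p_{i-1},p_i)$. In $\mathbf Q_1$ these **lineage variables** form a chain of triangles*

$$y_{i-1}\to z_i\to y_i,\qquad y_{i-1}\to y_i .$$

*In $\mathbf Q_2$ all these edges are reversed. In both structures, the two **switches** $w(on,on)$ and $w(off,off)$ are parents of every lineage variable. All other ground variables are isolated.*

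**Theorem 4 (Unbounded Reversal)** *The structures $\mathbf Q_1$ and $\mathbf Q_2$ are leaky and have two random clauses each. On every external database the following statements hold.*

*a) For every choice of parameters, they induce the same distribution.*

*b) Their ground graphs are Markov equivalent, and almost every choice of parameters is faithful.*

*c) Every node has at most four parents, and a lineage of $n+1\ge2$ individuals yields a reversed path of length $2n$.*

*In particular, each structure imitates the other on every external database.*

Hence, Problem 1 has a negative answer in general. One can drop neither "triangle-free" from Theorem 1 nor "negation-free" from Theorem 3.

## 4 Conclusion

For triangle-free ground graphs, and for leaky negation-free structures, faithful indistinguishability determines more than Markov equivalence: reversed paths have bounded length on all databases. With negation and triangles, two clauses suffice to reverse paths of any length.

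Three questions remain open. We do not know whether Theorem 3 holds without leaks, or whether its bound can be made linear in $k$. Further, the edges leaving the switches in Example 4 keep their direction, so the example does not decide whether the bound on $k$ in Theorem 2 still grows with $n$ when negation is allowed.

## Bibliography

[AMP97] Andersson, S. A.; Madigan, D.; Perlman, M. D.: A Characterization of Markov Equivalence Classes for Acyclic Digraphs. Annals of Statistics, 25(2):505–541, 1997.

[BKMS24] Boege, T.; Kubjas, K.; Misra, P.; Solus, L.: Colored Gaussian DAG Models. arXiv:2404.04024, 2024.

[BM86] Brownawell, W. D.; Masser, D. W.: Vanishing Sums in Function Fields. Mathematical Proceedings of the Cambridge Philosophical Society, 100:427–434, 1986.

[EZ08] Evertse, J.-H.; Zannier, U.: Linear Equations with Unknowns from a Multiplicative Group in a Function Field. Acta Arithmetica, 133:159–170, 2008.

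[JS10] Janzing, D.; Schölkopf, B.: Causal Inference Using the Algorithmic Markov Condition. IEEE Transactions on Information Theory, 56(10):5168–5194, 2010.

[JSS09] Janzing, D.; Sun, X.; Schölkopf, B.: Distinguishing Cause and Effect via Second Order Exponential Models. arXiv:0910.5561, 2009.

[Me95] Meek, C.: Strong Completeness and Faithfulness in Bayesian Networks. In: Proceedings of UAI '95, pp. 411–418, 1995.

[PB14] Peters, J.; Bühlmann, P.: Identifiability of Gaussian Structural Equation Models with Equal Error Variances. Biometrika, 101(1):219–228, 2014.

[RW] Rückschloß, K.; Weitkämper, F.: Two Programs, one Distribution? – On Distinguishing Structures of Probabilistic Logic Programs.

[VP90] Verma, T.; Pearl, J.: Equivalence and Synthesis of Causal Models. In: Proceedings of UAI '90, pp. 255–270, 1990.

[WRW26] Wurm, Z.; Rückschloß, K.; Weitkämper, F.: From Probability to Causality in Probabilistic Logic Programming. arXiv:2608.07230, 2026.

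## Proof Appendix

For the lower bounds we work under Assumption 1 and regard probabilities as functions of the parameters of $\mathbf P_1$ on the open unit cube. Let $\lambda_v$ be the number of ground clauses of $\mathbf P_1$ with effect $v$ and no causes, and put $\lambda(K)=\sum_{v\in K}\lambda_v$. The **factor** of a node is its conditional probability given its parents in $G_1$.

**Definition 6** *Let $K,Z$ be disjoint sets of nodes such that $K\cup Z$ contains all $G_2$-parents of $K$ and $Z$ contains no $G_2$-descendant of $K$. If $\Pr(K=0,Z=z)$ is positive on the open cube, we call the rational function $\Pr(K=0\mid Z=z)$ a **$\mathbf P_2$-monomial**.*

By (1), the structure $\mathbf P_2$ assigns to this conditional probability a value $\prod_{RC}(1-\pi_2(RC))^{e(RC)}$. The **exponent vector** $e\in\mathbb Z^k$ does not depend on $\pi_2$.

**Lemma 1** *Every integer relation between exponent vectors yields the corresponding multiplicative relation between $\mathbf P_2$-monomials. In particular, the $\mathbf P_2$-monomials generate a group of rank at most $k$.*

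*Proof.* The faithful choices of $\mathbf P_1$ are dense, by the argument of [Me95]. Indeed, each conditional independence not implied by d-separation requires the vanishing of a polynomial that is nonzero at a fixed faithful choice. All choices outside these finitely many zero sets are faithful.

Let $\sum c_ie_i=0$ for the exponent vectors $e_i$ of $\gamma_i$. By imitation, $\prod_{c_i>0}\gamma_i^{c_i}=\prod_{c_i<0}\gamma_i^{-c_i}$ at every faithful choice in the open cube. Hence, this equation holds identically. □

From now on we set $1-\pi_1(RC)$ equal to $a$ if $RC$ has no causes, to $t$ if it has causes and all are positive, and to $\bar t$ otherwise. The relations of Lemma 1 persist. In particular, for any derivation $\partial$, the logarithmic derivatives $\partial\gamma/\gamma$ of the $\mathbf P_2$-monomials span a $\mathbb Q$-vector space of dimension at most $k$.

If $\mathbf P_1$ is negation-free, the factor of $v$ is $a^{\lambda_v}t^{N_v}$ for $v=0$ and $1-a^{\lambda_v}t^{N_v}$ for $v=1$. Here $N_v$ counts the ground clauses with effect $v$ that have causes, all of them true.

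**Proof of Theorem 1.** We may assume that the reversed path $v_0\to\dots\to v_\ell$ is maximal. For $j\ge1$, a second $G_1$-parent of $v_j$ would create an unshielded collider that $G_2$ lacks. So $v_{j-1}$ is the only $G_1$-parent of $v_j$, and likewise $v_j$ is the only $G_2$-parent of $v_{j-1}$. A $G_1$-parent of $v_0$ would either extend the reversed path or be a second $G_2$-parent of $v_0$. Thus $v_0$ is a source of $G_1$. Symmetrically, $v_\ell$ is a source of $G_2$.

Write $\lambda_j=\lambda_{v_j}$. For suitable integers $m_j,\bar m_j\ge0$ we have

$$\alpha_j:=\Pr(v_j=0\mid v_{j-1}=0)=a^{\lambda_j}\bar t^{\,\bar m_j},\qquad \beta_j:=\Pr(v_j=0\mid v_{j-1}=1)=a^{\lambda_j}t^{m_j}.$$

Since a faithful choice exists, $\lambda_0\ge1$ and $(m_j,\bar m_j)\neq(0,0)$. In particular, $\alpha_j\ne\beta_j$. The marginals $q_j=\Pr(v_j=0)$ satisfy

$$q_0=a^{\lambda_0},\qquad q_j=(\alpha_j-\beta_j)q_{j-1}+\beta_j .$$

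The functions $\zeta_j=\Pr(v_j=\dots=v_\ell=0)=q_j\alpha_{j+1}\cdots\alpha_\ell$ are $\mathbf P_2$-monomials. Put $\Lambda(f)=a\,\partial_af/f$. It suffices to show that the $\mathbb Q$-span $W$ of the $\Lambda(\zeta_j)$ has dimension $\ell+1$.

Define $\Pi_j=\prod_{1\le i\le j}(\alpha_i-\beta_i)$, $Y_j=q_j/\Pi_j$ and $\tilde Y_j=(q_j-1)/\Pi_j$. Then

$$Y_j-Y_{j-1}=\frac{\beta_j}{\Pi_j},\qquad Y_j-\tilde Y_{j-1}=\frac{\alpha_j}{\Pi_j},\qquad Y_j-\tilde Y_j=\frac1{\Pi_j}.\tag{2}$$

The value $\Lambda(\zeta_0)$ is a positive integer, and all $\Lambda(\alpha_j)$ and $\Lambda(\Pi_j)$ are integers. Hence, $W$ contains $1$ and every $\Lambda(Y_j)$.

Order $\mathbb Z^3$ lexicographically. For a nonzero rational function of $(a,t,\bar t)$, let $\deg$ be the leading exponent of its numerator minus that of its denominator. Put $D_j=\deg\Pi_j$, so that $D_j=D_{j-1}+\max(\deg\alpha_j,\deg\beta_j)$. The first identity in (2) shows that $\deg Y_j=\deg q_0>0$ for all $j$.

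We now choose $\mu_j\in\{\alpha_j,\beta_j\}$ and $i(j)<j$ such that $Y_j-Y_{i(j)}=\mu_j/\Pi_j$ and such that $E_j=D_j-\deg\mu_j$ increases strictly with $j$.

- If $j=1$ or $\mu_{j-1}\ne1$, take $\mu_j=\beta_j$ and $i(j)=j-1$. For $j>1$ we obtain $E_j\ge D_{j-1}>E_{j-1}$.
- If $\mu_{j-1}=1$, then $\tilde Y_{j-1}=Y_{i(j-1)}$ by (2). So both $\alpha_j$ and $\beta_j$ are available, and we take the one of smaller degree. This gives $E_j>D_{j-1}=E_{j-1}$.

Write $Y_j/Y_{i(j)}=1+\varepsilon_j$. Then $\deg\varepsilon_j=-E_j-\deg q_0<0$, and the $a$-coordinate of this degree is $-(\lambda_0+\dots+\lambda_{j-1})\ne0$. For any $f$, the function $\Lambda(f)$ equals the $a$-coordinate of $\deg f$ up to a term of negative degree. Therefore

$$\Lambda(1+\varepsilon_j)=\frac{\varepsilon_j\,\Lambda(\varepsilon_j)}{1+\varepsilon_j}\in W$$

has the same degree as $\varepsilon_j$. We have found $\ell$ elements of $W$ with distinct negative degrees. Together with $1$ they are linearly independent, so $k\ge\ell+1$.

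For equality, let $\mathbf P_1$ consist of $v_0:\_$ and the clauses $v_j:\_\leftarrow\neg v_{j-1}$. Let $\mathbf P_2$ consist of $v_\ell:\_$ and the $\ell$ clauses $v_{j-1}:\_\leftarrow\neg v_j$. In $\mathbf P_1$, the event $v_j=1$ forces $v_{j-1}=0$. So $\mathbf P_2$ can express the backward transitions of this Markov chain. Faithful choices exist by Remark 1 below, and the graphs are Markov equivalent. □

The remaining bounds use a standard observation.

**Lemma 2** *In a directed acyclic graph without unshielded colliders, the parents of each node form a clique. Every connected induced subgraph has a unique source, which is an ancestor of all its other nodes.*

*Proof.* The first claim is immediate. For the second, a shortest undirected path between two sources would contain an unshielded collider. □

**Proof of Theorem 2.** We restrict attention to the component. An unshielded collider cannot survive the reversal, so neither graph has one. By Lemma 2 applied to $G_2$, the graph $G_1$ has a unique sink. Its parents form a clique, so removing it again leaves a unique sink. By induction, $G_1$ contains a path $v_1\to\dots\to v_n$ through all nodes. Faithfulness gives $\lambda_{v_1}\ge1$.

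For $0\le j<n$ consider the $\mathbf P_2$-monomial $\zeta_j=\Pr(v_{j+1}=\dots=v_n=0)$. Let $D_j$ count the ground clauses whose causes form a nonempty subset of $\{v_1,\dots,v_j\}$. A ground clause inducing the edge $v_i\to v_{i+1}$ has all its causes among $v_1,\dots,v_i$. Hence, $0=D_0<D_1<\dots<D_{n-1}$.

For $j\ge1$, expand $\zeta_j$ as a sum over the values of $v_1,\dots,v_j$. A summand in which some $v_i$ is false has $t$-degree below $D_j$, because the ground clause just mentioned fails. The remaining summand has degree $D_j$, and its leading coefficient is $\pm(1-a^{\lambda_{v_1}})$ times a power of $a$.

At $a=1$ all nodes are false, so $\zeta_j=1$. Thus $f_j=(\partial_a\zeta_j/\zeta_j)|_{a=1}$ is a polynomial in $t$ of degree exactly $D_j$, and $f_0$ is a positive constant. It follows that $\zeta_0,\dots,\zeta_{n-1}$ are multiplicatively independent. We gain one more clause by distinguishing two cases.

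- Let $\lambda_{v_n}\ge1$. Then $\Pr(v_1=\dots=v_{n-1}=0\mid v_n=1)$ is a $\mathbf P_2$-monomial. It equals $(1-a^{\lambda_{v_n}})/(1-\zeta_{n-1})$ times a power of $a$. As $a\to1$ it tends to the nonconstant function $\lambda_{v_n}/f_{n-1}$, while every $\zeta_j$ tends to $1$. So the rank is at least $n+1$.
- Let $\lambda_{v_n}=0$. Then $v_n$ can be true, but it cannot be the only true node. A matching choice $\pi_2$ must therefore give probability $1$ to some clause. This clause has exponent $0$ in every $\zeta_j$, since these are positive. Lemma 1 yields $n\le k-1$.

For equality, write the nodes as atoms of one predicate, and let $\mathbf P_1$ consist of $v_1:\_$ and the clauses $v_{j+1}:\_\leftarrow v_j$. Let $\mathbf P_2$ have the $n$ clauses $v_j:\_$ and one clause whose ground clauses are $v_j:\_\leftarrow v_{j+1}$. Giving this last clause probability $1$, it expresses the backward transitions. Faithful choices again exist by Remark 1. □

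For Theorem 3 we need to control vanishing sums in a group of bounded rank. The use of Wronskians for such sums is classical [BM86]; see [EZ08] for bounds on the number of their solutions. We only need to count degrees, and we prove a version that is polynomial in the rank. For $f\in F(X)$, let $\deg f$ be its degree at infinity and $\operatorname{ord}f$ its order at $0$.

**Lemma 3 (Vanishing Sums)** *Let $F$ be a field of characteristic zero, let $L\subseteq F(X)$ be an $F$-subspace of dimension at most $r$, and let $N\ge2$. There is a set $\mathcal D\subseteq\mathbb Z^2$ with $|\mathcal D|\le(Nr+1)^{4N^3}$ and the following property. If at most $N$ nonzero functions $f_i$ with $f_i'/f_i\in L$ sum to zero, they can be partitioned into blocks such that each block sums to zero and $(\deg,\operatorname{ord})(f_i/f_j)\in\mathcal D$ whenever $f_i,f_j$ share a block.*

*Proof.* Let $U$ be the span of $1$ and of the derivatives of order less than $N$ of the elements of $L$. Let $M$ be the span of all products of $N^2$ elements of $U$. Then $\dim M\le D:=(Nr+1)^{N^2}$. Functions with distinct degrees, or with distinct orders, are linearly independent. So $(\deg,\operatorname{ord})$ takes at most $D^2$ values on $M\setminus\{0\}$.

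Let $f_1,\dots,f_n$ be a minimal $F$-linearly dependent subfamily, with $\sum c_if_i=0$. Consider the matrix with entries $f_i^{(j)}/f_i$ for $0\le j\le n-2$. By induction on $j$, each entry is a linear combination of products of at most $j$ elements of $U$. Hence, the maximal minors lie in $M$. They are nonzero, since linearly independent rational functions have a nonzero Wronskian.

The vector $(c_if_i)_i$ lies in the kernel of this matrix. By Cramer's rule, each $f_i/f_j$ is a constant times a ratio of two maximal minors. So $(\deg,\operatorname{ord})(f_i/f_j)$ lies in a fixed set $\mathcal D_0$ that contains $0$ and has at most $D^4$ elements.

Join two members of the original family if they lie in a common minimal dependent subfamily, and take the connected components as blocks. Every linear relation is a combination of minimal ones, so each block sums to zero. Let $\mathcal D$ consist of all sums of $N$ elements of $\mathcal D_0$. □

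Until the end of the proof of Theorem 3, let $\mathbf P_1$ be negation-free and leaky, with at most $d$ causes per clause. A reversed path lies in a single chain component $\tau$. We condition throughout on all parents of $\tau$ outside $\tau$ being true. By Proposition 1 these are not descendants of $\tau$ in either graph, so the distribution on $\tau$ is the product of its factors. Lemma 2 applies to both graphs on $\tau$.

We will apply Lemma 3 with $X=t$, $F=\mathbb Q(a)$ and with $X=a$, $F=\mathbb Q(t)$. In both cases $L$ is spanned by $1/X$ and the logarithmic derivatives of the $\mathbf P_2$-monomials, so we may take $r=k+1$.

**Definition 7** *A clique in $\tau$ is **twisted** if its last node in $G_1$ differs from its last node in $G_2$.*

**Lemma 4 (Twisted Cliques are Small)** *A twisted clique has at most $2+2d(6k+7)^{1728}$ nodes.*

*Proof.* Let $Q$ be a twisted clique of maximum size, with last nodes $b$ in $G_1$ and $u$ in $G_2$. The node $b$ and its $G_1$-parents in $\tau$ form a twisted clique containing $Q$, so this clique equals $Q$. The same holds for $u$ and its $G_2$-parents in $\tau$.

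Put $Y=Q\setminus\{u,b\}$. For an assignment $y$ to $Y$ and $x\in\{0,1\}$, let $N_x$ be the value of $N_b$ at $Y=y$, $u=x$. We show that $N_1$ takes few values on those $y$ with $N_1>N_0$.

First, for any $S\subseteq\tau$, the $t$-degree of $\Pr(S=\sigma)$ is monotone in $\sigma$. To see this, call a ground clause *alive* if it has causes and $\sigma$ makes none of them false. Let $V$ be the least superset of $S$ that contains all causes in $\tau$ of alive clauses with effect in $V$. The factors of $V$ do not depend on the other nodes, which therefore sum out. In the remaining sum, the term with $V\setminus S$ true has strictly the largest degree. This degree is the number of alive clauses with effect in $V$, which is monotone in $\sigma$.

In particular, $o=\Pr(u=1\mid y)/\Pr(u=0\mid y)$ has $t$-degree at least $0$. Define

$$\nu_x=\frac1{\Pr(b=0\mid u=x,y)}=a^{-\lambda_b}t^{-N_x},\qquad A=\frac1{\Pr(u=0\mid b=0,y)},\qquad B=\frac1{\Pr(u=0\mid b=1,y)}.$$

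Here $A$ and $B$ are inverses of $\mathbf P_2$-monomials. Bayes' rule gives $A-1=o\,\nu_0/\nu_1$ and $B-1=o\,(1-\nu_1^{-1})/(1-\nu_0^{-1})$. So $A$ and $B$ have a common $t$-degree $g\ge N_1-N_0>0$. Moreover, $(B-1)(\nu_0-1)=(A-1)(\nu_1-1)$, that is,

$$A-B+B\nu_0-A\nu_1-\nu_0+\nu_1=0 .$$

The six terms have the degrees

$$g=g\ \ge\ g-N_0\ >\ g-N_1\ \ge\ -N_0\ >\ -N_1 .$$

Apply Lemma 3 with $X=t$ and $N=6$. In each block the largest degree occurs at least twice. Hence, the first three terms share a block. Any other block contains $A\nu_1$ and $\nu_0$ and forces $g=N_1-N_0$. So either $\nu_1$ shares a block with $\nu_0$, or it shares a block with $A$ and $g=N_1-N_0$.

It follows that $N_0$, and one of $N_1-N_0$ and $2N_1-N_0$, are first coordinates of elements of $\mathcal D$. Thus $N_1$ takes at most $2|\mathcal D|^2\le2(6k+7)^{1728}$ values.

On the other hand, choose a ground clause with effect $b$ and cause $u$, and let $y$ make exactly its causes in $Y$ true. Then $N_1>N_0$ for this and every larger $y$. While some node of $Y$ is false, choose a ground clause with effect $b$ that has this node as a cause, and make its causes in $Y$ true. Each step increases $N_1$ and changes at most $d$ nodes. So $N_1$ takes at least $|Y|/d$ values, and the claim follows. □

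Let $h_0$ be the largest size of a twisted clique. For $K\subseteq\tau$, let $T(K)$ be the set of nodes in $\tau\setminus K$ with a $G_1$-parent in $K$. Let $R(K)$ be the set of nodes in $K$ that are $G_1$-ancestors of a node in $T(K)$. We call $K$ **closed** if $G_2$ has no edge from $K$ to $\tau\setminus K$.

**Lemma 5 (Cuts along a Reversed Path)** *If $\tau$ contains a reversed path of length $\ell$, there are $m\ge\ell/h_0$ and closed sets $K_2,\dots,K_m$ with $|T(K_j)|<h_0$ and $R(K_2)\subsetneq\dots\subsetneq R(K_m)$.*

*Proof.* Suppose that nodes $v_i,v_j$ of the path are adjacent, with $i<j$. Applying Lemma 2 in $G_1$ at $v_j,v_{j-1},\dots$ shows that $v_i$ is adjacent to all of $v_{i+1},\dots,v_j$. These are $G_2$-parents of $v_i$. So $\{v_i,\dots,v_j\}$ is a twisted clique and $j-i<h_0$. A shortest $G_1$-path $u_0\to\dots\to u_m$ from $v_0$ to $v_\ell$ through nodes of the given path is therefore a chordless reversed path with $m\ge\ell/h_0$.

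For $2\le j\le m$, delete $u_j$ and its neighbours from $\tau$, and let $K_j$ be the connected component of $u_0$. It contains $u_0,\dots,u_{j-2}$. Let $b\in\tau\setminus K_j$ be adjacent to $K_j$. Then $b$ is a neighbour of $u_j$, and we make two observations.

i) *The graph $G_1$ contains $b\to u_j$.* Otherwise $u_j\to b$, so $b$ has no $G_1$-parent in $K_j$. By Lemma 2, $b$ is then an ancestor of $u_0$ and hence of $u_j$. This is a cycle.

ii) *The graph $G_2$ has no edge $x\to b$ with $x\in K_j$.* Such an edge would force $b\to u_j$ in $G_2$. The node $u_{j-1}$ has the $G_2$-parent $u_j$ and thus none in $K_j$. By Lemma 2 it is a $G_2$-ancestor of $x$, which again gives a cycle.

By ii), $K_j$ is closed. By i), $T(K_j)$ is a clique. Its last node in $G_1$ has a $G_1$-parent in $K_j$, and adding this parent gives a twisted clique. So $|T(K_j)|<h_0$.

By i) again, $R(K_j)$ consists of the $G_1$-ancestors of $u_j$ in $K_j$, and $u_{j+1}$ is neither in $K_j$ nor adjacent to it. Hence, $K_j\cup\{u_{j-1}\}\subseteq K_{j+1}$. So $R(K_{j+1})$ contains $R(K_j)$ and the further node $u_{j-1}$. □

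**Proof of Theorem 3.** Let $K$ be one of the sets from Lemma 5, and write $T=T(K)$ and $R=R(K)$. Set all nodes of $\tau\setminus(K\cup T)$ to true. For assignments $x$ to $K$ and $y$ to $T$, let $p(x,y)$ be the product of the factors of $K\cup T$. No other factor of $\tau$ depends on $x$. So the conditional probability of $K=0$ given the rest of $\tau$ is

$$\gamma_y=\frac{p(0,y)}{\sum_xp(x,y)} .$$

As $K$ is closed, $\gamma_y$ is a $\mathbf P_2$-monomial. Summing in reverse topological order gives $\sum_{x,y}p(x,y)=1$, that is,

$$-1+\sum_y\frac{p(0,y)}{\gamma_y}=0 .\tag{3}$$

Put $\delta=\deg_a-\operatorname{ord}_a$, and let $\mathbf 1$ be the all-true assignment. We claim that

$$\delta(1/\gamma_{\mathbf 1})=\lambda(R).\tag{4}$$

Since all $\lambda_v\ge1$, the polynomial $\sum_xp(x,\mathbf 1)$ equals $1$ at $a=0$. The nodes of $K\setminus R$ have no children in $R\cup T$ and sum out. So the $a$-degree is at most $\lambda(R)+\lambda(T)$, and the corresponding coefficient is

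$$\sum_{x\in\{0,1\}^R}\pm\, t^{\sum_{v\in R\cup T}N_v(x,\mathbf 1)} .$$

Every node of $R$ is a cause of a ground clause with effect in $R\cup T$. As there are no negated causes, $x=\mathbf 1$ gives strictly the largest exponent, and the coefficient is nonzero. Finally, $\delta(p(0,\mathbf 1))=\lambda(T)$. This proves (4).

Now multiply out each $p(0,y)$ in (3). We obtain at most $1+3^{|T|}\le N:=3^{h_0}$ terms. Those belonging to $y$ have the form $\pm a^it^j/\gamma_y$, so they share the same value of $\delta$.

Apply Lemma 3 with $X=a$, and join two terms if they share a block or belong to the same $y$. The resulting graph is connected. Indeed, a component not containing the term $-1$ would make a nonempty sum of the positive functions $p(0,y)/\gamma_y$ vanish.

Follow a path from $-1$ to a term belonging to $y=\mathbf 1$. By (4), $\lambda(R)$ is a sum of $N$ numbers $i-j$ with $(i,j)\in\mathcal D$, where we use $0\in\mathcal D$. The set $\mathcal D$ does not depend on $K$, while $\lambda(R(K_j))$ increases strictly with $j$. Therefore

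$$\frac{\ell}{h_0}-1\ \le\ m-1\ \le\ |\mathcal D|^N\ \le\ \bigl(N(k+1)+1\bigr)^{4N^4}.$$

We have $h_0\le\omega$, and Lemma 4 bounds $h_0$ in terms of $k$ and $d$. The theorem follows for a sufficiently large absolute constant $C$. □

It remains to verify the examples. The next lemma supplies the required dependencies.

**Lemma 6 (Weak Interactions)** *Fix $a\in(0,1)$ and put $t=e^{-\eta}$. In a directed acyclic graph, take a product over some nodes $v$ of the factors $at^{N_v}$ for $v=0$ and $1-at^{N_v}$ for $v=1$, where each $N_v$ is an affine function of the parents of $v$. Fix one such $v$ and a parent $u$ with coefficient $c$ in $N_v$. Give each other node a nonnegative, nonzero weight function and sum these nodes out. The resulting $2\times2$ table has logarithmic odds ratio $c\eta/(1-a)+O(\eta^2)$, uniformly in the weights. In particular, it is invertible if $c\ne0$ and $\eta>0$ is small.*

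*Proof.* Up to positive functions of single nodes, the factor of a node $v$ with value $x_v$ is $\exp(\eta x_vN_v/(1-a)+O(\eta^2))$. The first-order terms add up to a quadratic polynomial in the values of the nodes. Averaging it over the other nodes under a product measure leaves $c\eta\,x_ux_v/(1-a)$ plus an affine function. The affine part does not affect the odds ratio. □

**Remark 1** *Lemma 6 gives faithful choices for the ancestor version in Example 3, where any two variables of a lineage are adjacent.*

*Example 1 and the equality cases of Theorems 1 and 2 are Markov chains whose transition matrices are invertible for parameters in $(0,1)$. Take $v_i,v_j$ with $i<j$ and a conditioning set with no node between them. Set this set to false, except that for Theorem 2 its nodes before $v_i$ are set to true. The table of $v_i,v_j$ is then a product of transition matrices and positive diagonal matrices. So it is invertible, and these choices are faithful.*

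**Proof of Theorem 4.** Statement c) is read off from Example 4. Let $1-a$ and $1-t$ be the probabilities of the two clauses. Call the values $w(on,on)=1$ and $w(off,off)=0$ *active*.

a) The switches and the isolated variables have the same distribution in both structures. Unless both switches are active, the lineage variables are independent and false with probability $a$ in both.

If both switches are active, the lineages are independent. In $\mathbf Q_1$ the probabilities of being false, given the parents, are

$$at\ \text{ for }y_0,\qquad at^{1+y_{i-1}}\ \text{ for }z_i,\qquad at^{1-y_{i-1}+z_i}\ \text{ for }y_i.\tag{5}$$

Let $\rho$ be the distribution of $y_0$, and let $\kappa(y,z,y')$ be the probability of $z_i=z$, $y_i=y'$ given $y_{i-1}=y$. We claim that

$$\rho(y)\,\kappa(y,z,y')=\rho(y')\,\kappa(y',z,y).$$

This is trivial for $y=y'$. The remaining cases are

$$\begin{aligned}
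\rho(1)\kappa(1,0,0)&=(1-at)\cdot at^2\cdot a=at\cdot at\cdot(1-at)=\rho(0)\kappa(0,0,1),\\
\rho(1)\kappa(1,1,0)&=(1-at)(1-at^2)\cdot at=at\cdot(1-at)(1-at^2)=\rho(0)\kappa(0,1,1).
\end{aligned}$$

Applying this identity $n$ times gives

$$\rho(y_0)\prod_{i=1}^n\kappa(y_{i-1},z_i,y_i)=\rho(y_n)\prod_{i=1}^n\kappa(y_i,z_i,y_{i-1}).$$

The right-hand side is the distribution of the lineage in $\mathbf Q_2$.

b) In both graphs, the unshielded colliders consist exactly of the two switches and one lineage variable. So the graphs are Markov equivalent.

Let nodes $u,v$ be d-connected given a set $Z$. It suffices to find values of $Z$ for which the determinant of the joint table of $u,v$ is a nonzero polynomial in $a,t$. Almost every choice of parameters then avoids the zeros of these finitely many polynomials. We ignore the isolated variables and give any switches in $Z$ their active values.

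*Case 1: Some switch is not in $Z$.* Put $t=0$ and $0<a<1$, and set the lineage variables in $Z$ to true. By (5), two active switches now make all lineage variables true.

- If $u,v$ are lineage variables, their conditional distribution is a proper mixture of the point mass at $(1,1)$ and of two independent variables with mean $1-a$. Their covariance is positive.
- If $u$ is a switch and $v$ a lineage variable, then $v$ is true with probability $1-a$ when $u$ is inactive, and with larger probability when $u$ is active.
- If $u,v$ are the two switches, then $Z$ contains $s\ge1$ lineage variables. Their likelihood is $1$ for the active pair of values and $(1-a)^s$ for the other three pairs. So the odds ratio differs from $1$.

*Case 2: Both switches are in $Z$.* Then $u,v$ belong to the same lineage. Consider the shortest sequence of triangles leading from $u$ to $v$. A node shared by two consecutive triangles is a non-collider on every path from $u$ to $v$ that avoids the switches. So it does not lie in $Z$.

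Up to positive diagonal factors, the table of $u,v$ is thus a product of one $2\times2$ matrix per triangle. Each matrix arises from $\kappa$ by summing out the third node of the triangle with a nonnegative, nonzero weight function. By (5), the three edges of a triangle have the coefficients $1$, $1$ and $-1$. Lemma 6 shows that all these matrices are invertible for $t<1$ close to $1$.

This proves b). By a) and Markov equivalence, a faithful choice for either structure is a faithful choice for the other with the same distribution. So each imitates the other. □
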